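# Factorization of the Epanechnikov kernel and doubly smoothed estimation of the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile density estimator of Soni, Dewan and Jain (2012) smooths twice. Under the usual smoothness conditions, its asymptotic variance can therefore reach the Epanechnikov bound only if the Epanechnikov kernel is a convolution of two kernels. We prove that it is. For $1<a\le4$, the density proportional to $(1-x^2)^{a-1}$ on $(-1,1)$ is that of an infinite sum of independent, absolutely continuous variables. This covers the semicircle, Epanechnikov, biweight and triweight kernels. For every $a>1$, any density $(1-x^2)^{a-1}g(x)$ with $g$ even, positive and smooth on $[-1,1]$ is a convolution of two symmetric densities. Hence a symmetric beta law is decomposable if and only if its parameter is at least one. Two different kernels can attain the Epanechnikov bound, but one kernel used twice cannot.

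**Keywords:** *Quantile density function, optimal kernel, decomposable distribution, semicircle law, zeros of Bessel functions.*

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ and quantile function $Q$, and let $Q_n$ be the empirical quantile function. The quantile density function is $q(u)=Q'(u)=1/f(Q(u))$ (Parzen (1979)). In this article a kernel is a function $K$ such that

(i) $K\ge0$ and $\int K=1$;

(ii) $K$ has compact support;

(iii) $K(-x)=K(x)$.

We write $K_h(x)=K(x/h)/h$, $\sigma^2(K)=\int x^2K$, $R(K)=\int K^2$ and $\hat K(t)=\int e^{itx}K(x)dx$. The symmetric beta kernels are
$$W_a(x)=c_a(1-x^2)^{a-1}I(|x|<1),\qquad a>0 .$$
The values $a=1,\frac32,2,3,4$ give the uniform, semicircle, Epanechnikov, biweight and triweight kernels.

Jones (1992) compared two estimators of $q$. One smooths on the scale of the data, and the other, studied earlier by Falk (1986), smooths on the scale of $u$. Soni et al. (2012) proposed doing both. With a separate kernel and bandwidth for each stage, their estimator is
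$$q_n(u)=\int_0^1\frac{K_h(t-u)}{f_n(Q_n(t))}\,dt,\qquad f_n(x)=\frac1n\sum_{i=1}^nL_b(x-X_i).\tag{1.1}$$
It has since served as a benchmark for Chesneau et al. (2016) and Jacobsen and Neumeyer (2026).

Soni et al. (2012) take $L=K$ and $b=h$. One of their choices is $W_2$, on the ground that it is optimal. This refers to the inequality
$$\operatorname{eff}(M):=\frac{3}{5\sqrt5\,\sigma(M)R(M)}\le1,\tag{1.2}$$
which holds for every kernel $M$, with equality exactly for rescalings of $W_2$ (Hodges and Lehmann (1956), Epanechnikov (1969)). For (1.1), however, the part of $M$ is played by a convolution of the two kernels. We ask whether smoothing twice must cost efficiency. Equivalently, *is the Epanechnikov kernel a convolution?*

A law is called decomposable if it is the convolution of two non-degenerate laws. Indecomposable laws are generic (Parthasarathy et al. (1962)). Beta laws whose parameters sum to less than two, such as $W_a$ with $a<1$, are indecomposable (see Linnik and Ostrovskii (1977) and Ostrovskii (1986)). The uniform law $W_1$ decomposes into its binary digits, and Lewis (1967) described its factorizations. We know of no earlier result deciding the question for any $a>1$.

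The function $\hat W_a$ is a normalized Bessel function, so a factorization has to divide its zeros into two sets, each giving a positive definite product. Gorbachev et al. (2020) showed that deleting finitely many initial zeros preserves positive definiteness. Barnard et al. (1991) proved a polynomial analogue. The deleted factor is then a polynomial and not a characteristic function, so no decomposition results.

We give a spacing condition under which a product over real zeros is a characteristic function, and we use it to factor $W_a$ for every $a>1$. For the Epanechnikov kernel it suffices to separate the odd-numbered zeros from the even-numbered ones.

Section 2 reduces the statistical question to factorization and gives necessary conditions. Section 3 contains the main results, Theorems 3.4 and 3.5. Section 4 gives efficient pairs of kernels.

## 2 Estimation of the quantile density function with two kernels

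We first identify the kernel that governs (1.1). The calculation is a routine linearization, included to make the reduction precise.

**Theorem 2.1.** *Let $0<u<1$, and let $f$ be positive and twice continuously differentiable near $x_0=Q(u)$. Let $K,L$ be kernels, with $L$ Hölder continuous on $\mathbb R$. Suppose $h=cn^{-1/5}$ and $b/h\to\lambda q(u)$ in probability, where $c,\lambda>0$ and $b$ may depend on the data. Put $M=K*L_\lambda$. Then*
$$\sqrt{nh}\,\big(q_n(u)-q(u)-h^2B\big)\xrightarrow{d}N\big(0,\;q(u)^2R(M)\big),$$
*where $B=\frac12\sigma^2(M)q''(u)-\frac32\lambda^2\sigma^2(L)\,q'(u)^2/q(u)$.*

*Proof.* Write $q=q(u)$, $\xi_i=(X_i-x_0)/h$ and
$$Z_n(y,r)=(nh)^{-1/2}\sum_i\{L_r(y-\xi_i)-EL_r(y-\xi_i)\}.$$
Let $\gamma$ be the Hölder exponent of $L$. Move $(y,r)$ by a distance $\Delta$ within a compact subset of $\mathbb R\times(0,\infty)$. The change in $L_r(y-\xi_i)$ is $O(\Delta^\gamma)$, and it is non-zero with probability $O(h)$. By Rosenthal's inequality, the increment of $Z_n$ has $p$-th absolute moment $O(\Delta^{\gamma p})$ for every $p\ge2$. Kolmogorov's criterion then makes $Z_n$ tight in the space of continuous functions on that set.

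Uniformly in $v\in\operatorname{supp}K$, we have $Q_n(u+hv)-Q(u+hv)=O_p(n^{-1/2})=o_p(h^2)$. Hence, uniformly,
$$f_n(Q_n(u+hv))=\frac1{q(u+hv)}+\tfrac12h^2\lambda^2q^2\sigma^2(L)f''(x_0)+\frac{Z_n(qv,\lambda q)}{\sqrt{nh}}+o_p(h^2).$$
Take reciprocals, integrate against $K$, and use $f''(x_0)=3q'^2/q^5-q''/q^4$. Since $\int K(v)L_{\lambda q}(qv-\xi)dv=M(\xi/q)/q$, we get
$$q_n(u)-q-h^2B=-\frac q{nh}\sum_i\{M(\xi_i/q)-EM(\xi_i/q)\}+o_p(h^2).$$
The summands are bounded and have variance $hR(M)(1+o(1))$, so Lyapunov's theorem applies. □

The bias involves the kernels only through $\sigma^2(K)$ and $\sigma^2(L)$. Once these and the bandwidths are fixed, the variance is proportional to $1/\operatorname{eff}(M)$. We call $(K,L)$ *efficient at the ratio $\lambda$* if $K*L_\lambda$ is a rescaling of $W_2$. The next theorem excludes the obvious candidates.

**Theorem 2.2.** *Let $(K,L)$ be efficient at some ratio $\lambda>0$. Then*

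*(i) neither kernel is Lipschitz on $\mathbb R$;*

*(ii) one of $K$ and $L_\lambda$ carries more than 61 percent of the total variance;*

*(iii) $K\neq L$.*

*Proof.* Rescale so that $K*L_\lambda=W_2$. The convolution of a Lipschitz kernel with a density is continuously differentiable, and $W_2$ is not. This proves (i).

The zeros $\pm j_l$ of $\hat W_2(t)=3(\sin t-t\cos t)/t^3$ are real and simple. They satisfy $j_1=4.4934\ldots$ and $j_l=\beta_l-1/\beta_l+O(l^{-3})$, where $\beta_l=(l+\frac12)\pi$. The characteristic function of one factor vanishes at $j_1$. By the familiar inequality $\cos y\ge\pi/4-y^2/\pi$, that factor has variance at least $\pi^2/(4j_1^2)>0.61\,\sigma^2(W_2)$. This proves (ii).

Suppose $K=L$. Hadamard's theorem gives $\hat K(t)=\prod_i(1-t^2/t_i^2)$ with $0<t_1<t_2<\cdots$. As $\hat K$ grows exponentially on the imaginary axis, there are infinitely many $t_i$, and $t_i/i$ does not tend to infinity. So $t_{i+1}-t_i$ is bounded along a subsequence. The zeros of $\hat W_2$ are simple, so $\lambda\ne1$.

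Write $t_i=j_{l_i}$ and $t_i/\lambda=j_{m_i}$. Then
$$\Delta_i:=\beta_{l_i}-\lambda\beta_{m_i}=(1-\lambda^2+o(1))/t_i ,$$
which tends to zero and is eventually non-zero. Along the subsequence,
$$\Delta_{i+1}-\Delta_i=\pi\{(l_{i+1}-l_i)-\lambda(m_{i+1}-m_i)\}$$
takes finitely many values and tends to zero. It therefore vanishes for some $i$, so $\lambda$ is rational. But then all the $\Delta_i$ lie in a discrete subgroup of $\mathbb R$, a contradiction. □

## 3 Factorization of kernels

We begin with a version of the classical end point argument for indecomposability.

**Theorem 3.1.** *Let $X$ be symmetric on $[-c,c]$, with a density that is bounded on compact subsets of $(-c,c)$. If $P(X\ge c-\epsilon)/\epsilon\to\infty$ as $\epsilon\downarrow0$, then the law of $X$ is indecomposable.*

*Proof.* Suppose $X=Y+Z$ with $Y,Z$ independent and non-degenerate. Their supports have extreme points $y_-<y_+$ and $z_-<z_+$, with $y_\pm+z_\pm=\pm c$. If $X$ is within $\epsilon$ of an end point, both summands are within $\epsilon$ of their corresponding extreme points. Regrouping the four probabilities gives
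$$P(X\ge c-\epsilon)\,P(X\le-c+\epsilon)\le P(|X-y_+-z_-|\le\epsilon)\,P(|X-y_--z_+|\le\epsilon).$$
The right side is $O(\epsilon^2)$, because $y_++z_-$ and $y_-+z_+$ are interior points. This is a contradiction. □

For a sequence $0<z_1<z_2<\cdots$ with $\sum z_m^{-2}<\infty$, put
$$\phi(t)=\prod_{m\ge1}\Big(1-\frac{t^2}{z_m^2}\Big).$$
When $z_m=2m-1$, this is $\cos(\pi t/2)$. The following theorem shows that $\phi$ remains a characteristic function if the zeros are shifted outwards and the irregularity of their gaps is small compared with the shift.

**Theorem 3.2.** *Let $\eta=z_1-1$ and $V=\sum_{m\ge1}|z_{m+1}-z_m-2|$. Suppose that*
$$0<\eta<2,\qquad V<\frac2\pi\sin\frac{\pi\eta}2.\tag{3.1}$$
*Then $\phi$ is the characteristic function of a kernel whose support is $[-\pi/2,\pi/2]$. If also $\eta+V<1$, this kernel is indecomposable.*

*Proof.* Put $\kappa=\frac2\pi\sin\frac{\pi\eta}2-V>0$ and $\omega=\eta+V$. Since $V<\eta$, we have $2N<z_N+1\le2N+\omega$ for every $N$. Let $\delta=\pi/(z_N+1)$, so that $N\delta<\pi/2$ and $N\delta\to\pi/2$. Define
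$$P(\zeta)=\prod_{m=1}^N(1-e^{iz_m\delta}\zeta)(1-e^{-iz_m\delta}\zeta)=\sum_{l=0}^{2N}c_l\zeta^l .$$
Here $c_0=1$ and $c_l=c_{2N-l}$. Newton's identities give
$$l\,c_l=\sum_{r=1}^lw(r\delta)\,c_{l-r},\qquad w(x)=-2\sum_{m=1}^N\cos(z_mx).\tag{3.2}$$
This is the recursion in Katti's (1967) test for infinite divisibility. By symmetry we need it only for $l\le N$.

Since $-2\cos(zx)\sin x=\sin((z-1)x)-\sin((z+1)x)$,
$$w(x)\sin x=\sin(\eta x)+\sum_{m<N}\big\{\sin((z_{m+1}-1)x)-\sin((z_m+1)x)\big\}-\sin((z_N+1)x).$$
The last term vanishes at $x=r\delta$, and the sum is at most $Vx$ in absolute value. On $[0,\pi/2]$, concavity gives $\frac{2x}\pi\sin\frac{\pi\eta}2\le\sin(\eta x)\le\eta x$. Therefore
$$\kappa\le w(r\delta)\le\frac{\omega\,r\delta}{\sin(r\delta)},\qquad1\le r\le N.$$
Let $S_l=c_0+\dots+c_l$. As $x/\sin x$ is increasing, induction in (3.2) yields
$$0<\frac\kappa l\,S_{l-1}\le c_l\le\frac{\omega\delta}{\sin(l\delta)}\,S_{l-1},\qquad1\le l\le N.\tag{3.3}$$
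Thus all the coefficients of $P$ are positive.

Let $\mu_N$ be the law with mass $c_l/P(1)$ at $(l-N)\delta$. Its characteristic function is
$$\prod_{m=1}^N\Big(1-\frac{\sin^2(t\delta/2)}{\sin^2(z_m\delta/2)}\Big).$$
The $m$-th quotient tends to $t^2/z_m^2$. It is at most $\pi^2t^2/(4z_m^2)$, because $z_m\delta<\pi$. So the product tends to $\phi(t)$, and $\mu_N$ converges weakly to a symmetric law $\mu$ on $[-\pi/2,\pi/2]$ with characteristic function $\phi$.

By the upper bound in (3.3), $\mu$ has a locally bounded density in the open interval. Next, (3.3) bounds each ratio $S_l/S_{l-1}$ from both sides, and $\frac12\le S_N/P(1)\le1$. Multiplying these bounds and letting $N\to\infty$ gives
$$\tfrac12\tan^{\omega}(x/2)\le\mu\big[-\tfrac\pi2,-\tfrac\pi2+x\big]\le(2x/\pi)^\kappa,\qquad0<x<\pi/2.$$
The right inequality excludes atoms at the end points. The left one, with the lower bound in (3.3), shows that the density is positive throughout the open interval. When $\omega<1$, it also gives the hypothesis of Theorem 3.1. □

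We shall also need the size of $\phi$ away from the real axis.

**Theorem 3.3.** *Let $z_m=2m-1+\alpha+\varepsilon_m$, where $\alpha\ge0$ and $\|\varepsilon\|^2=\sum\varepsilon_m^2<\infty$.*

*(i) On the line $\operatorname{Im}t=1$, $\phi(t)=O(|t|^{-\alpha})$.*

*(ii) Let $\alpha\le\frac12$, $\operatorname{Re}t\ge0$, $y=\min(1,\operatorname{Im}t)>0$ and $\|\varepsilon\|\le y/2$. Then, with an absolute implied constant,*
$$\phi(t)=e^{O(\alpha+\|\varepsilon\|/y)}(1+|t|)^{-\alpha}\cos\frac{\pi(t-\alpha)}2 .$$

*Proof.* Put $x_m=2m-1+\alpha$. The product and reflection formulas for the gamma function give
$$\phi_0(t):=\prod_m\Big(1-\frac{t^2}{x_m^2}\Big)=\frac{\Gamma(\frac{1+\alpha}2)^2}\pi\,\frac{\Gamma(\frac{1+t-\alpha}2)}{\Gamma(\frac{1+t+\alpha}2)}\,\cos\frac{\pi(t-\alpha)}2 .$$
Moreover,
$$\frac{\phi(t)}{\phi_0(t)}=\prod_m\Big(1+\frac{\varepsilon_m}{x_m-t}\Big)\Big(1+\frac{\varepsilon_m}{x_m+t}\Big)\Big(1+\frac{\varepsilon_m}{x_m}\Big)^{-2}.$$
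By the Cauchy–Schwarz inequality, $\sum|\varepsilon_m|/|x_m\pm t|\le C\|\varepsilon\|/y$ and $\sum|\varepsilon_m|/x_m\le C\|\varepsilon\|$. Part (i) follows from Stirling's formula and $|\phi(-\bar t)|=|\phi(t)|$.

In (ii), every fraction in the last product has modulus at most $\frac12$, so the product is $e^{O(\|\varepsilon\|/y)}$. The digamma function satisfies $\psi(z)=\log|z|+O(1)$ for $\operatorname{Re}z\ge\frac14$. Hence the logarithm of the gamma quotient is
$$-\tfrac12\int_{-\alpha}^\alpha\psi\big(\tfrac{1+t+v}2\big)dv=-\alpha\log(1+|t|)+O(\alpha).$$
Finally, $\Gamma(\frac{1+\alpha}2)^2/\pi=e^{O(\alpha)}$. □

Viète's formula $\sin t/t=\prod_{r\ge1}\cos(t/2^r)$ expresses a uniform variable as the sum of its binary digits. The first main result extends it to the standard smoothing kernels.

**Theorem 3.4.** *Let $1<a\le4$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{a-1/2}$. For each $r\ge1$,*
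$$\prod_{m\ge1}\Big(1-\frac{t^2}{j_{(2m-1)2^{r-1}}^2}\Big)$$
*is the characteristic function of a kernel with support $[-2^{-r},2^{-r}]$. If $Y_1,Y_2,\dots$ are independent with these densities, then*

*(i) $\sum_{r\ge1}Y_r$ has density $W_a$;*

*(ii) $\sum_{r>N}Y_r$ has a Hölder continuous density for every $N\ge1$;*

*(iii) if $a<3$, every $Y_r$ is indecomposable.*

*Proof.* Put $d=(a-1)/2$ and $d_l=j_l/\pi-l$. We use three classical facts (Watson (1944), Chapter XV):

- $\hat W_a(t)=\prod_l(1-t^2/j_l^2)$;
- $j_{l+1}-j_l>\pi$ for $a>1$, by Sturm comparison, so that $d_l$ is increasing;
- $d_l=d+O(1/l)$, by McMahon's expansion.

We also use the concavity of the first positive zero of $J_\nu$ as a function of $\nu\ge0$ (Elbert (1977)). At $a=1$ we have $d_1=0$. At $a=4$ we have $j_1=6.9879\ldots$, so $d_1>1.2=0.8d$. By concavity,
$$0.8d\le d_l<d\qquad(l\ge1,\ 1<a\le4).$$

Let $k=2^{r-1}$ and
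$$z_m=\frac{j_{(2m-1)k}}{k\pi}=2m-1+\frac{d_{(2m-1)k}}k .$$
Then $\eta=d_k/k\in(0,\frac32)$ and $V=(d-d_k)/k\le\eta/4$. Since $\sin y\ge0.3y$ on $[0,3\pi/4]$, condition (3.1) holds. The product in the statement is $\phi(t/(k\pi))$, so the first assertion follows from Theorem 3.2. So does (iii), because $\eta+V=d/k$.

Every positive integer is uniquely of the form $(2m-1)2^{r-1}$, which proves (i).

The characteristic function in (ii) is the product over the zeros $j_{2km}$, now with $k=2^{N-1}$. Here $j_{2km}/(k\pi)=2m-1+\alpha+O(1/m)$ with $\alpha=1+d/k>1$. By Theorem 3.3(i), the density times an exponential has Fourier transform $O(|t|^{-\alpha})$. The density has compact support, so it is Hölder continuous. □

For the semicircle and Epanechnikov laws, Theorem 3.4 is thus a factorization into indecomposable laws. The second main result shows that decomposability does not depend on Bessel functions or on the bound $a\le4$.

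**Theorem 3.5.** *Let $W(x)=(1-x^2)^{a-1}g(x)I(|x|<1)$ be a kernel, where $g$ is even, positive and infinitely differentiable on $[-1,1]$.*

*(i) If $a>1$, then for every sufficiently large integer $k$ we have $W=K*L$, where $K$ and $L$ are kernels with supports $[-\frac1{2k},\frac1{2k}]$ and $[-1+\frac1{2k},1-\frac1{2k}]$, and $L$ is Hölder continuous.*

*(ii) If $a<1$, then $W$ is indecomposable.*

*In particular, $W_a$ is decomposable if and only if $a\ge1$.*

*Proof.* Part (ii) follows from Theorem 3.1, and $W_1$ decomposes by Viète's formula. Let $a>1$ and $d=(a-1)/2$. We build $K$ from a sparse set of zeros of $\hat W$ and show that the quotient is positive definite. Constants do not depend on $k$ unless this is indicated.

*Step 1: the transform of $W$.* Let $G$ be smooth on $[0,\infty)$ and vanish on $[\frac32,\infty)$. For $\operatorname{Re}s\ge0$ and $|s|\ge1$,
$$\int_0^\infty e^{-sx}x^{a-1}G(x)dx=\frac{\Gamma(a)G(0)}{s^a}+\frac{\Gamma(a+1)G'(0)}{s^{a+1}}+O\Big(\frac{\|G\|_{C^N}}{|s|^{a+2}}\Big),\tag{3.4}$$
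where $N$ depends only on $a$. This is the standard end point expansion (Erdélyi (1956)). It follows by subtracting multiples of $x^{a-1+r}e^{-x}$ for finitely many $r$ and integrating the remainder by parts.

Put $p(x)=W(x-1)$ and $\Lambda(s)=\int_0^2e^{-sx}p(x)dx=e^{-s}\hat W(is)$. A smooth partition of unity gives $p(x)=p_1(x)+p_1(2-x)$ on $(0,2)$, where $p_1(x)=x^{a-1}G(x)$ with $G$ as above. Let $A=\Gamma(a)G(0)>0$.

The contribution of $p_1(x)$ to $\Lambda(s)$ is (3.4). For the other term, write $s=\xi+i\tau$ with $\xi\ge1$. Apply (3.4) at $-i\tau$ to the function $e^{\xi x}G(x)$, using the trivial bound when $|\tau|<1$. The contribution is $O(\xi^Ne^{-\xi/2}(1+|\tau|)^{-a})$. Since $|s|\le\xi(1+|\tau|)$,
$$T(s):=s^a\Lambda(s)=A+O(1/\operatorname{Re}s),\qquad\operatorname{Re}s\ge1.\tag{3.5}$$
For real $t\to\infty$, (3.4) gives, with a real constant $D$,
$$\hat W(t)=2At^{-a}\Big\{\cos\big(t-\tfrac{\pi a}2\big)+\tfrac Dt\sin\big(t-\tfrac{\pi a}2\big)+O(t^{-2})\Big\}.$$
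By the intermediate value theorem, for all large $l$ the function $\hat W$ has a real zero
$$j_l=(l+d)\pi+D/(l\pi)+O(l^{-2}).$$

*Step 2: the factor $K$.* For large $k$, put $z_m=j_{(2m-1)k}/(k\pi)=2m-1+\alpha+\varepsilon_m$, where
$$\alpha=\frac dk,\qquad\varepsilon_m=\frac D{\pi^2k^2(2m-1)}+O(k^{-3}m^{-2}).$$
Then $\eta=d/k+O(k^{-2})$, while $V$ and $\|\varepsilon\|$ are $O(k^{-2})$. So (3.1) holds for large $k$, and $\hat K(t)=\phi(t/(k\pi))$ defines a kernel with support $[-\frac1{2k},\frac1{2k}]$.

The function $\Psi(v)=e^{-v/2}\phi(iv/\pi)$ is the Laplace transform of a probability law on $[0,1]$. Theorem 3.3(ii) and complex conjugation give, uniformly for $\operatorname{Re}v\ge1/k$,
$$\Psi(v)=\big(1+O(1/k)\big)(1+|v|)^{-\alpha}\,\frac{1+e^{-v\pm i\pi\alpha}}2,\tag{3.6}$$
where the sign is that of $\operatorname{Im}v$.

*Step 3: the quotient.* The zeros of $\hat K$ are simple and are zeros of $\hat W$. Hence $\hat W/\hat K$ is an even entire function of finite order. Put
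$$H(s)=\frac{\Lambda(s)}{\Psi(s/k)}=e^{-(1-\frac1{2k})s}\,\frac{\hat W(is)}{\hat K(is)}.$$
By (3.5) and (3.6), $|H(s)|\le C_k(1+|s|)^{\alpha-a}$ for $\operatorname{Re}s\ge1$. Evenness gives such a bound on $\operatorname{Re}s=-1$. The Phragmén–Lindelöf principle, applied to $(s+2)^{a-\alpha}H(s)$, extends it to the strip between these lines.

Since $a-\alpha\ge(a+1)/2>1$, the inverse Fourier transform $L$ of $\hat W/\hat K$ is real, even and Hölder continuous. For every $\xi\ge0$, shifting the contour gives
$$\ell(x):=L\big(x-1+\tfrac1{2k}\big)=\frac1{2\pi i}\int_{\operatorname{Re}s=\xi}e^{sx}H(s)\,ds .$$
Letting $\xi\to\infty$ shows that $\ell(x)=0$ for $x\le0$. Thus $L$ vanishes outside $[-1+\frac1{2k},1-\frac1{2k}]$, $\int L=1$ and $K*L=W$.

*Step 4: positivity.* As $L$ is even, it remains to prove that $\ell>0$ on $(0,1]$ for all large $k$. Suppose not. Then along a sequence $k\to\infty$ there are points $x=x_k\in(0,1]$ with $\ell(x)\le0$ and $y:=kx\to y_0\in[0,\infty]$. Taking $\xi=1/x$ gives
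$$x^{1-a}\ell(x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}e^\zeta\zeta^{-a}\,\frac{T(\zeta/x)}{\Psi(\zeta/y)}\,d\zeta.\tag{3.7}$$
Formula (3.6) applies here, since $\operatorname{Re}(\zeta/y)\ge1/k$.

First let $y_0<\infty$. Then $x\to0$, so $T(\zeta/x)\to A$ uniformly. The quantity $|1+e^{-\zeta/y\pm i\pi\alpha}|$ is bounded away from zero, and
$$1\le\Big(\frac{1+|\zeta|/y}{1+1/y}\Big)^\alpha\le|\zeta|^\alpha .$$
Multiply (3.7) by $(1+1/y)^{-\alpha}$. The integrand is then $O(|\zeta|^{-(a+1)/2})$. By dominated convergence, the limit is
$$\frac{2A}{2\pi i}\int_{\operatorname{Re}\zeta=1}\frac{e^\zeta\zeta^{-a}}{1+e^{-\zeta/y_0}}\,d\zeta=\frac{2A}{\Gamma(a)}\sum_{r\ge0}(-1)^r\Big(1-\frac r{y_0}\Big)_+^{a-1}.$$
When $y_0=0$, the denominator and the sum are both read as $1$. Because $a>1$, the non-zero terms of the alternating sum strictly decrease in size. The limit is therefore positive, a contradiction.

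Now let $y_0=\infty$. With $\Psi$ replaced by $1$, the right side of (3.7) equals $x^{1-a}p(x)$. This is bounded below by a positive constant on $(0,1]$. The error made in the replacement is at most
$$C\int_{\operatorname{Re}\zeta=1}|\zeta|^{-a}\,\Big|\frac1{\Psi(\zeta/y)}-1\Big|\,|d\zeta|.$$
We have $|\Psi(v)-1|\le|v|$ for $\operatorname{Re}v\ge0$. So on $|\zeta|\le y/2$ the second factor is at most $2|\zeta|/y\le1$, and this part tends to zero by dominated convergence.

On the remaining part put $\zeta=yv$. The integral of $|1+e^{-v\pm i\pi\alpha}|^{-1}$ over any unit segment of the line $\operatorname{Re}v=1/y$ is $O(\log y)$. By (3.6), this part is at most
$$Cy^{1-a}\log y\sum_{m\ge1}m^{-(a+1)/2},$$
which tends to zero. Hence $\ell(x)>0$ eventually, again a contradiction. □

## 4 Examples of efficient pairs of kernels

Theorem 3.4 answers the question of Section 1.

**Theorem 4.1.** *For every $\lambda>0$ there are kernels $K$ and $L$, both with support $[-1,1]$, such that $K*L_\lambda=(W_2)_{1+\lambda}$. If $\lambda/(1+\lambda)$ is a dyadic rational, $L$ can be taken Hölder continuous. In that case, under the conditions of Theorem 2.1 on $f$ and the bandwidths, the estimator (1.1) attains equality in (1.2).*

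*Proof.* Let $\sum_{r\in S}2^{-r}$ be the non-terminating binary expansion of $\lambda/(1+\lambda)$. Take $a=2$ in Theorem 3.4. Let $L_\lambda$ be the density of $(1+\lambda)\sum_{r\in S}Y_r$, and let $K$ be that of $(1+\lambda)\sum_{r\notin S}Y_r$. In the dyadic case $S$ contains all large $r$, so Theorem 3.4(ii) applies. □

The simplest case is $\lambda=1$. Let $j_l$ be the positive roots of $\tan t=t$. The pair is given by
$$\hat K(t)=\prod_{l\text{ odd}}\Big(1-\frac{4t^2}{j_l^2}\Big),\qquad\hat L(t)=\prod_{l\text{ even}}\Big(1-\frac{4t^2}{j_l^2}\Big).\tag{4.1}$$
The two variances are about $0.55$ and $0.25$. The ratio $\lambda=1$ is obtained by taking $b=h\tilde q(u)$, where $\tilde q(u)$ is any positive consistent pilot estimator.

Table 4.1 compares (4.1) with the two choices of Soni et al. (2012). Its entries are computed from the kernels, without simulation.

Table 4.1 Efficiency of $M=K*L$

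| Pair of kernels | $\sigma^2(M)$ | $R(M)$ | $\operatorname{eff}(M)$ |
|---|---|---|---|
| Triangular, used twice | $1/3$ | $151/315$ | 0.970 |
| Epanechnikov, used twice | $2/5$ | $167/385$ | 0.978 |
| The pair (4.1) | $4/5$ | $3/10$ | 1 |

We draw two conclusions.

(i) The usual choices lose two to three percent at this ratio. The loss is small, and it can be removed entirely.

(ii) Suppose $q'(u)=0$, as at the median of a symmetric law. The limit in Theorem 2.1 is then that of the singly smoothed estimator of Falk (1986) and Jones (1992) with kernel $M$. In terms of the mean square error of this limit, double smoothing cannot beat that estimator with the Epanechnikov kernel and the best bandwidth. The pair (4.1) matches it, and no kernel used twice does.

## 5 Conclusions

The Epanechnikov kernel is a convolution of two kernels, and indeed of infinitely many. Smoothing twice therefore need not cost first order efficiency. The two kernels must differ, and neither can satisfy the Lipschitz condition imposed by Soni et al. (2012). The same method settles the decomposability of every symmetric beta law, including the semicircle law.

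The statistical results concern uncensored data at a fixed interior point. The binary expansion of Theorem 3.4 is proved only for $1<a\le4$, and we do not know whether it holds for all larger $a$. Asymmetric beta laws, whose characteristic functions have non-real zeros, are not covered.
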